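# Optimal Sample Allocation for Sparse Hidden Markov Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Davies allocate compressed sensing samples to independent wavelet bands by reverse water-filling, and leave open the best allocation for a hidden Markov tree. We solve the allocation problem for two-state Gaussian mixtures in a sparse limit. The tree depth is fixed, the activity rate $\lambda$ tends to zero, the signal-to-noise ratio (SNR) of each band grows as a power of $1/\lambda$, and the relative mean squared error must vanish in every band. The allocations that suffice for some block diagonal encoder are characterized by a linear program over distributions on one tree. The lower bound covers all matrices and decoders, and approximate message passing attains it with modified Gaussian blocks. For a stationary quad-tree with two bands the region has a closed form. We also find the exact threshold for encoders that mix the bands. On stationary quad-trees with equal SNR exponents, mixing is strictly better than bandwise sampling, and it reaches the threshold of the model based bound once the persistence probability passes an explicit value. With unequal exponents, sampling $L$ bands separately can cost a factor arbitrarily close to $L$.

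## I. Introduction

The wavelet bands of an image differ greatly in energy, and a sensing matrix can exploit this by giving each band its own samples [2]. Guo and Davies [1] made this choice quantitative through the sample distortion (SD) function. They derived an entropy based bound and a model based bound (MBB), and optimized the allocation for independent bands. They then coupled the bands through a hidden Markov tree (HMT) [3], decoded by turbo message passing [4], and could adjust the allocation only empirically. They adopted block diagonal encoders for tractability, and did not determine what this restriction costs.

Tree structure is known to reduce the order of the number of samples [5]. Cartis and Thompson [6] give quantitative sufficient conditions for Gaussian matrices, and Soni and Haupt [7] bound the amplitudes needed to recover a tree support. Distributed compressed sensing [8] gives sample regions for separately measured, exactly sparse signals. These results do not identify the best encoder in the presence of the small coefficients of a Gaussian mixture.

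For unstructured supports, Reeves and Gastpar [9] prove a capacity type lower bound for arbitrary matrices, and a stronger bound for matrices with independent and identically distributed (i.i.d.) entries. Barbier et al. [10] analyse the i.i.d. two-state mixture by the replica method. Unequal column weights are known to help sequential detection [11] and approximate message passing (AMP) [12], [13]. Our encoder uses this idea, together with the device of summing over a block, which is familiar from sketching [14].

### Main Contributions

We determine the region of sufficient allocations for trees of fixed depth in the sparse, high SNR limit of Section II-A. Like the Slepian–Wolf region [15], it describes separate encoding with joint decoding. Here, however, unknown amplitudes consume samples that could otherwise carry location information.

The main step is a reduction of an arbitrary matrix to a random assignment of weights to one tree. It runs the column pivoting of Businger and Golub [16] while revealing the hidden states one at a time. We then show that every admissible assignment can be rearranged so that AMP decodes it. The rearrangement uses prices, in the spirit of multiple access resource allocation [17].

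Solving the resulting program gives the threshold for unrestricted encoders, the two-band region, and a strict gap between bandwise and unrestricted sampling. All these results concern the threshold for vanishing relative error. They do not describe the whole SD curve.

Section II sets up the model and states the main theorem. Section III evaluates it for image models, Section IV gives an example, and Section V concludes. The longer proofs are in the appendices.

## II. Sample Allocation Framework

### A. Model and Definitions

The source consists of $N$ i.i.d. trees. Each has $d$ nodes, partitioned into bands $\mathcal B_1,\dots,\mathcal B_L$. A coefficient in band $j$ is Gaussian with variance $\sigma_{L,j}^2$ if its state is active and $\sigma_{S,j}^2$ otherwise. After rescaling each band,

$$x_i=s_i\xi_i+T_j^{-1/2}z_i,\qquad T_j=\sigma_{L,j}^2/\sigma_{S,j}^2-1,\qquad i\in\mathcal B_j. \tag{1}$$

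Here $s_i\in\{0,1\}$, and the $\xi_i,z_i$ are standard Gaussians, independent of each other and of the states. We call the second term the *background*.

Let $S$ be the set of active nodes of a tree. Logarithms are natural, and $\ell=\log(1/\lambda)$. We let $\lambda\to0$ with $d$ fixed and

$$\Pr\{S=C\}=(\pi_C+o(1))\lambda\quad(C\ne\emptyset),\qquad \lambda T_j=e^{(2\alpha_j+o(1))\ell}, \tag{2}$$

where $0<\alpha_j<\infty$. Thus $\alpha_j$ is the SNR exponent of band $j$. We also write $\alpha_i,T_i$ for the values at a node $i$. A nonempty set $C$ is a *cluster*, and $\pi_C$ is its *intensity*. Put

$$c=\sum_C\pi_C,\qquad k_j=\sum_C\pi_C|C\cap\mathcal B_j|,\qquad k=\sum_jk_j,$$

and assume every $k_j>0$.

Our main example is the *stationary quad-tree* with $L\ge2$ bands and persistence $0<p<1$. The root is active with probability $\lambda$. A child is active with probability $p$ if its parent is active, and with probability $(1-p)\lambda/(1-\lambda)$ otherwise. Then

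$$k_j=4^{j-1},\qquad k=d,\qquad c=1+(d-1)(1-p).$$

An encoder divides the nodes into *groups* $g$ and applies one arbitrary matrix to the coefficients of each group, across all $N$ trees. We consider two cases. In *bandwise* sampling the groups are the bands. In *unrestricted* sampling there is a single group. Let $g(i)$ be the group of node $i$, let $k_g$ be the sum of the $k_j$ in $g$, and let $\bar\alpha_g=\max_{i\in g}\alpha_i$.

**Definition 1.** An allocation $\mu=(\mu_g)$ is *sufficient* if, for each $\lambda$, there are a value of $N$, an encoder with at most $\mu_g\lambda N$ rows in each group, and a decoder, such that

$$\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2=o(\lambda N).$$

The *allocation region* $\mathcal R$ is the closure of the set of sufficient allocations.

If the states and the background are revealed, $m$ samples reduce the total error by at most $m$. Hence $\mu_g\ge k_g$ is necessary. This is the threshold given by the MBB.

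### B. The Allocation Region

Say that a coefficient has *level* $a$ if the encoder multiplies it by $e^{a\ell}$.

**Definition 2.** A *profile* is a random vector $(a_1,\dots,a_d)$ with $0\le a_i\le\alpha_i$. It defines

$$U(v)=\sum_C\pi_C\Pr\{a_i\le v_{g(i)}\text{ for all }i\in C\},$$

$$K_g(b)=\sum_C\pi_C\Pr\{a_i>b\text{ for some }i\in C\cap g\}.$$

**Theorem 1.** *Assume (1) and (2). For bandwise or unrestricted sampling, $\mu\in\mathcal R$ if and only if $\mu_g\ge k_g$ for every $g$ and some profile satisfies*

$$U(v)\le\sum_g\int_0^{v_g}\big(\mu_g-K_g(b)\big)\,db\qquad\text{for all }v\ge0. \tag{3}$$

*Every allocation that exceeds a point of $\mathcal R$ in each coordinate is attained by AMP, with a number of iterations independent of $N$.*

Necessity is proved in Appendix A, and sufficiency in Appendices B and C.

Condition (3) can be read as a budget. Its left side counts the clusters that are invisible above the levels $v$, and each takes about $\ell$ nats to locate. One sample carries $\ell\,db$ nats between levels $b$ and $b+db$. A cluster above level $b$ has an unknown amplitude, which uses up one sample at that level.

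The condition is linear in $\mu$ and in the law of the profile. Minimizing $\sum_g\mu_g$ is therefore an infinite dimensional linear program on a single tree.

### C. The Encoder and Decoder

A message passing decoder needs a local form of (3). The next lemma provides it.

**Lemma 1.** *Let $\mu^0$ satisfy the conditions of Theorem 1, and let $\mu_g>\mu_g^0$ for all $g$. There are a profile with a continuous density, compactly supported in $\prod_i(0,\alpha_i)$, and a continuous, coordinatewise nonincreasing path $\Gamma$ from $(\bar\alpha_g)$ to $0$, such that*

$$K_g(v_g)+\partial_gU(v)<\mu_g\qquad\text{for all }g\text{ and all }v\in\Gamma. \tag{4}$$

The proof is given in Appendix B.

Each tree independently draws levels $a$ from this profile, and offsets $\zeta_g$ that are i.i.d. uniform on a short interval $[0,\varepsilon]$. These *labels* are known to the decoder. For each group, form

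$$\theta_g=e^{\zeta_g\ell}\Big(\sum_{i\in g}e^{a_i\ell}x_i,\ (x_i)_{i\in g}\Big). \tag{5}$$

We call the first entry the *pilot*. It makes a cluster occupy only one dimension of the group while it is being located. The encoder stacks $\theta_g$ over the trees and applies a matrix $A_g$ with $m_g=\lfloor\mu_g\lambda N\rfloor$ rows and i.i.d. $\mathcal N(0,1/m_g)$ entries.

The decoder runs one AMP recursion per group and couples them by denoising each tree jointly. It is a turbo scheme in the sense of [4], with a denoiser adapted to (5).

## III. Sample Allocation for Statistical Image Models

### A. Unrestricted Sampling

Let $\bar c_j$ be the total intensity of the clusters whose nodes all have exponent at most $\alpha_j$.

**Theorem 2.** *Under (1) and (2), the unrestricted region is $[\mu^*,\infty)$, where*

$$\mu^*=\max\Big\{k,\ \ c+\max_j\frac{\bar c_j}{e^{\alpha_j}-1}\Big\}. \tag{6}$$

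*Proof.* With one group, $K=c-U$, so (3) reads

$$U(v)\le\int_0^v(\mu-c+U(b))\,db.$$

Grönwall's inequality gives $U(v)\le(\mu-c)(e^v-1)$. Since $U(\alpha_j)\ge\bar c_j$, we obtain $\mu\ge\mu^*$.

Conversely, let $\mu\ge\mu^*$. Merge bands of equal exponent, number the bands by increasing exponent, and put $\bar c_0=0$. Draw $\omega$ uniformly from $[0,1]$, and give every node of band $j$ the level

$$\log\Big(1+\frac{\bar c_{j-1}+\omega(\bar c_j-\bar c_{j-1})}{\mu-c}\Big).$$

This level is at most $\alpha_j$ and is nondecreasing in $j$. The resulting function is $U(v)=\min\{c,(\mu-c)(e^v-1)\}$, which satisfies (3). ∎

The self-similar model of [1] has the same variance ratio in all bands, so there is a common exponent $\alpha$. Then $\mu^*=\max\{k,c/(1-e^{-\alpha})\}$. For the stationary quad-tree, the MBB threshold $k$ is attained exactly when

$$p\,(1-1/d)\ge e^{-\alpha}. \tag{7}$$

Under (7), revealing every state to both the encoder and the decoder would not lower the threshold.

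### B. Bandwise Sampling

Consider the stationary quad-tree. Let $c_j$ be the intensity of the clusters that meet band $j$, and let $\rho_jc_j$ be the intensity of those contained in it. The latter are single nodes, and $0<\rho_j<1$.

**Theorem 3.** *For the stationary quad-tree under (2), every $\mu$ in the bandwise region satisfies $\mu_j\ge k_j$, $\mu_j>c_j$ and*

$$(1-\rho_j)\log\frac{\mu_j}{\mu_j-f_jc_j}+\rho_j\log\frac{\mu_j}{\mu_j-c_j}\le\alpha_j\qquad(1\le j\le L) \tag{8}$$

*for some $f_j\in[0,1]$ with*

$$\sum_j\big(\rho_j+(1-\rho_j)f_j\big)c_j=c. \tag{9}$$

*For $L=2$, (9) reduces to $f_1+f_2=1$, and these conditions describe the region exactly.*

The number $f_j$ is the fraction of its shared clusters that band $j$ is responsible for locating.

*Proof.* Increase $\mu$ slightly and apply Lemma 1. Along $\Gamma$, define $I_j$ by $dI_j=\partial_jU\,|dv_j|$, starting from zero. The final values of the $I_j$ sum to $c$, and (4) gives

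$$\int_\Gamma\frac{dI_j}{\mu_j-K_j}\le\alpha_j. \tag{10}$$

The contribution of any cluster to $\partial_jU$ lies between zero and its contribution to $-K_j'$. The two contributions are equal for clusters contained in $\mathcal B_j$. Hence $I_j\le K_j$. Also, the shared clusters contribute a total of $f_j(1-\rho_j)c_j$ to $I_j$, for some $f_j\in[0,1]$. This gives (9).

Let $\varphi$ be the average of $\Pr\{a_i>v_j\}$ over $i\in\mathcal B_j$. Single nodes contribute $\rho_jc_j\varphi$ to $I_j$. By the symmetry of the tree, choosing a uniform node of $C\cap\mathcal B_j$ from each cluster spreads the intensity $c_j$ evenly over the band. Thus $K_j\ge c_j\varphi$, and

$$K_j\ge\max\Big\{I_j,\ \frac{I_j-f_j(1-\rho_j)c_j}{\rho_j}\Big\}.$$

Insert this in (10) and split the integral at $I_j=f_jc_j$. The result is (8). Now let the increase in $\mu$ tend to zero along a subsequence on which $(f_j)$ converges. Inequality (8) persists and forces $\mu_j>c_j$.

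For $L=2$, both numbers $(1-\rho_j)c_j$ equal the intensity of the shared clusters, so (9) becomes $f_1+f_2=1$. To prove sufficiency, let $\omega_1$ be uniform on $[0,1]$ and let $\omega_2=1-\omega_1$. Give every node of band $j$ the level

$$\int_{\omega_j}^1\frac{c_j\big(\rho_j+(1-\rho_j)\mathbf 1\{t<f_j\}\big)}{\mu_j-c_jt}\,dt,$$

which is at most $\alpha_j$ by (8). At this level, $K_j=c_j\omega_j$.

Almost surely exactly one band has $\omega_j<f_j$. Charge the shared clusters to that band, and each single node to its own band. On their range, the levels of the clusters charged to band $j$ have density $\mu_j-K_j$. Every cluster counted in $U(v)$ has level at most $v_j$ in the band $j$ to which it is charged. This proves (3). ∎

**Corollary 1.** *For the stationary quad-tree with a common exponent $\alpha$, the least total bandwise allocation is strictly larger than $\mu^*$.*

*Proof.* The minimum is attained because the region is closed. Since $\mu_1>c_1=k_1$, the total exceeds $k$.

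Let $I_j$ be the $j$th term of (9). By Jensen's inequality, the left side of (8) is at least $\log(\mu_j/(\mu_j-I_j))$, strictly so unless $f_j=1$. Not all $f_j$ equal one, because $\sum_jc_j>c$. Summing the bounds $\mu_j\ge I_j/(1-e^{-\alpha})$ shows that the total also exceeds $c/(1-e^{-\alpha})$. ∎

With independent states the bands separate, and Theorem 2 applied to each gives the bandwise region $\mu_j\ge k_j/(1-e^{-\alpha_j})$. For equal exponents the total is then $\mu^*$. So the loss in Corollary 1 is caused by the dependence between bands.

Unequal exponents can cause a much larger loss. Take independent states with $k_j=e^{\alpha_j}-1=M^{-j}$. As $M\to\infty$, the least bandwise total tends to $L$, while $\mu^*\to1$. No larger factor is possible, since the output of any encoder $[\Phi_1|\cdots|\Phi_L]$ is the sum of the outputs of its $L$ blocks.

### C. Comparison to Gaussian Blocks

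The following bound applies to i.i.d. Gaussian blocks, the basic encoders of [1]. It adapts the entropy argument of [9, Sec. IV].

**Proposition 1.** *Assume (1) and (2), let the blocks be i.i.d. Gaussian, and let $N\to\infty$ before $\lambda\to0$. If some decoder has error $o(\lambda N)$ on average over the blocks, then $\mu_j\ge k_j$ and*

$$\sum_j\alpha_j(\mu_j-k_j)\ge c.$$

*Proof.* The first claim is the MBB. By (11) below, $I(\mathbf s;\mathbf y\mid\Phi)\ge(c-o(1))\lambda N\ell$. With unit variance entries, each sample has variance $O(\lambda N)$, so

$$h(\mathbf y_j\mid\Phi)\le\tfrac{m_j}2\log(\lambda N)+O(m_j).$$

Let $n_j$ be the number of active coefficients in band $j$. Given the states and the first $r$ rows and samples, the band has a covariance $D$ with

$$\operatorname{tr}D\ge(n_j-r)^++N/(2T_j).$$

The next row $\phi$ is independent of $D$, so concavity of the logarithm gives $\mathbb E_\phi\log\phi^TD\phi\ge\log\operatorname{tr}D-O(1)$. Summing over the rows,

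$$h(\mathbf y_j\mid\mathbf s,\Phi)\ge\tfrac{m_j}2\log(\lambda N)-\big(\alpha_j(\mu_j-k_j)+o(1)\big)\lambda N\ell.$$

The bands are independent given the states. Subtracting and summing over $j$ proves the claim. ∎

With a common exponent, Gaussian blocks thus need a total of at least $k+c/\alpha$, whatever the decoder. They pay the sum of an amplitude cost and a location cost. The best unrestricted encoder pays only $\max\{k,c/(1-e^{-\alpha})\}$.

## IV. A Two-Band Example

Take $L=2$, $p=1/2$ and $\alpha_1=\alpha_2=1$. Then

$$(k_1,k_2)=(1,4),\quad c=3,\quad(c_1,c_2)=(1,\tfrac{47}{16}),\quad(\rho_1,\rho_2)=(\tfrac1{16},\tfrac{32}{47}).$$

The table gives sample counts in units of $\lambda N$. The fourth row is a numerical minimization over $f_1$ in Theorem 3.

| Scheme | $(\mu_1,\mu_2)$ | Total |
|---|---|---|
| Gaussian blocks, any decoder | | at least 8 |
| Best bandwise encoder if the states were independent | (1.58, 6.33) | 7.91 |
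| Coarse band locates all shared clusters ($f_1=1$) | (1.58, 4) | 5.58 |
| Best bandwise encoder ($f_1\approx0.58$) | (1.03, 4.04) | 5.07 |
| Best unrestricted encoder | | 5 |
| MBB | (1, 4) | 5 |

Passing location information only from coarse to fine is not optimal here. The fine band should locate about two fifths of the shared clusters.

## V. Conclusion

We have determined the best sample allocation for Gaussian mixture trees in a sparse, high SNR limit, over all bandwise encoders and all decoders, and shown that message passing attains it. The same argument gives the exact threshold without the block diagonal restriction.

The activity rates fitted to natural images in [1] lie roughly between 0.3 and 0.5, and our error terms decay only logarithmically in $1/\lambda$. We therefore make no numerical prediction for those images. The allocation at a fixed activity rate, and the distortion outside $\mathcal R$, remain open.

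## Appendix A: Proof of Necessity in Theorem 1

Let $\mu$ be sufficient. We have already seen that $\mu_g\ge k_g$. Write $\mathbf s$ for the states of all trees.

*Step 1: The samples nearly determine the states.* Declare $i$ active if $|\hat x_i|>\varepsilon$. A mistake requires either $|\hat x_i-s_i\xi_i|\ge\varepsilon$, or $s_i=1$ and $|\xi_i|\le2\varepsilon$. The background has total energy $o(\lambda N)$. Letting $\varepsilon\to0$ slowly, the expected number of mistakes is $o(\lambda N)$. Fano's inequality and concavity of the binary entropy give

$$H(\mathbf s\mid\mathbf y)=o(\lambda N\ell). \tag{11}$$

*Step 2: Exploring a matrix.* Fix a group. Remove dependent rows and whiten the background. The $m\le\mu_g\lambda N$ samples become

$$\mathbf y_g=\sum_is_i\xi_i\phi_i+\mathbf w,\qquad\mathbf w\sim\mathcal N(0,I_m),\qquad\sum_i\phi_i\phi_i^T/T_i=I_m.$$

In particular, $\|\phi_i\|^2\le T_i$ and $\sum_i\|\phi_i\|^2/T_i=m$.

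Repeat the following until every state in the group is revealed. Select the unrevealed column farthest from the span of the revealed active columns, breaking ties by index. Record its distance $r_i$, and then reveal $s_i$. The recorded distances are nonincreasing. Put $u_i=\log\max\{r_i,1\}$.

The active columns with $r_i>1$ have Gram determinant $\prod r_i^2$. This is at most $\det(I+\sum_is_i\phi_i\phi_i^T)$, so

$$h(\mathbf y_g\mid\mathbf s)\ge\tfrac m2\log(2\pi e)+\mathbb E\sum_is_iu_i. \tag{12}$$

*Step 3: Entropy after a partial exploration.* Fix $v\ge0$ and put $u=v_g\ell$. Let $F_g$ be the record of the steps with $r_i>e^u$. Suppose these steps find $M$ active columns, with squared distances $e_1\ge\dots\ge e_M$ and Gram–Schmidt vectors $q_1,\dots,q_M$. Let $\Pi$ project onto the orthogonal complement of these vectors, and set

$$e_{M+1}=e^{2u},\qquad\Sigma=\sum_{l\le M}e_lq_lq_l^T+e_{M+1}\Pi.$$

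The matrix $\Sigma\succeq I$ is a function of $F_g$.

Take any active column $\phi$, and let $\Delta_l$ be its squared distance from the span of $q_1,\dots,q_{l-1}$. Then $\Delta_l\le e_l$ for $l\le M+1$. Indeed, at the corresponding moment $\phi$ either lies in that span or is still a candidate for selection. Therefore

$$\phi^T\Sigma^{-1}\phi=\sum_{l\le M}\frac{\Delta_l-\Delta_{l+1}}{e_l}+\frac{\Delta_{M+1}}{e_{M+1}}\le\int_0^{\|\phi\|^2}\frac{dt}{\max\{t,1\}}=O(\ell).$$

This bound does not depend on $N$ or on the matrix. It gives $\mathbb E\,\mathbf y_g^T\Sigma^{-1}\mathbf y_g=O(\lambda N\ell)$.

Bound $h(\mathbf y_g\mid F_g)$ by the cross entropy with $\mathcal N(0,\ell\Sigma)$, and use

$$\tfrac12\log\det\Sigma=mu+\sum_is_i(u_i-u)^+.$$

Together with (12), this yields

$$h(\mathbf y_g\mid F_g)-h(\mathbf y_g\mid\mathbf s)\le mu-\mathbb E\sum_is_i\min\{u_i,u\}+O(\lambda N\log\ell). \tag{13}$$

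Explore each group separately and put $F=(F_g)$, a function of $\mathbf s$. The groups are independent given $\mathbf s$, so (11) implies

$$H(\mathbf s\mid F)\le\sum_g\big[h(\mathbf y_g\mid F_g)-h(\mathbf y_g\mid\mathbf s)\big]+o(\lambda N\ell). \tag{14}$$

*Step 4: Levels independent of a tree's own states.* Let $S_n$ be the active set of tree $n$. Rerun the explorations with $S_n$ replaced by $\emptyset$, and let $u_i^n$ be the value then assigned to node $i$ of tree $n$. The vector $u^n$ depends only on the other trees, so it is independent of $S_n$.

In each group, the real and modified explorations agree up to and including the selection of the first node of $S_n$. That node maximizes $u_i^n$ over $S_n\cap g$. Taking an empty maximum to be zero, we get

$$\sum_is_i\min\{u_i,u\}\ge\sum_n\min\Big\{u,\max_{i\in S_n\cap g}u_i^n\Big\}. \tag{15}$$

Next fix the states of the other trees, and let $W_n=\{i:u_i^n\le v_{g(i)}\ell\}$. All patterns $S_n\subseteq W_n$, including $\emptyset$, give the same record $F$. Given that record, such a pattern $C$ has probability at most $\Pr\{S=C\}/\Pr\{S=\emptyset\}=O(\lambda)$. Hence

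$$H(\mathbf s\mid F)\ge\sum_nH\big(S_n\mid F,(S_{n'})_{n'\ne n}\big)\ge\lambda\ell\sum_n\Big(\sum_C\pi_C\Pr\{C\subseteq W_n\}-o(1)\Big). \tag{16}$$

*Step 5: The limit.* Let $a^\lambda=u^n/\ell$, with $n$ uniform on $\{1,\dots,N\}$. For any nonnegative levels,

$$\int_0^{v_g}K_g(b)\,db=\sum_C\pi_C\,\mathbb E\min\Big\{v_g,\max_{i\in C\cap g}a_i\Big\}. \tag{17}$$

Combine (13)–(16) and divide by $\lambda N\ell$. For each fixed $v$, the vector $a^\lambda$ satisfies (3) up to $o(1)$.

The vectors $a^\lambda$ are bounded, so a subsequence converges in law to some $a$. If $u_i^n>(\alpha_i+\varepsilon)\ell$ and $\lambda$ is small, the corresponding column has $\|\phi\|^2/T_i>\lambda e^{\varepsilon\ell}$. There are only $o(N)$ such columns. Thus $a_i\le\alpha_i$, and $a$ is a profile.

Expression (17) is continuous under convergence in law. The portmanteau theorem therefore gives (3) for $a$, with strict inequalities in the events defining $U$. Apply this at $v+\varepsilon\mathbf 1$ and let $\varepsilon\downarrow0$ to obtain (3) itself.

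The same limiting argument shows that the set of allocations admitting a profile is closed. Hence it contains $\mathcal R$. ∎

## Appendix B: Proof of Lemma 1

Fix $\mu^0<\mu'<\mu$, and fix $\kappa<1$ with $\mu'/\kappa<\mu$. Take a profile for $\mu^0$ and replace $a_i$ by

$$(1-3\varepsilon)a_i+\varepsilon\alpha_i\chi_i,$$

where the $\chi_i$ are i.i.d. with a smooth density supported in $[1,2]$. The new profile has a smooth density of the required support. Each level moves by $O(\varepsilon)$, so by (17) it satisfies (3) for $\mu'$ up to an additive $O(\varepsilon)$. Also, $\mu_g'-K_g\ge\mu_g'-k_g>0$.

It suffices to find a monotone path and $C^1$ maps $\psi_g$, with $\psi_g(0)=0$ and $\psi_g'>0$, such that

$$\partial_gU\le(\mu_g'-K_g)\psi_g'\ \text{ on the path},\qquad\psi_{g(i)}(\alpha_i)\le\alpha_i+O(\varepsilon). \tag{18}$$

Indeed, for small $\varepsilon$ the levels $\kappa\psi_{g(i)}(a_i)$ then form a profile of the required kind. On the image of the path, this profile has $K_g+\partial_gU\le\mu_g'/\kappa<\mu_g$. Extend the path upwards to $(\bar\alpha_g)$, through a region where both terms vanish.

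*One group.* Take the path from $\bar\alpha$ to $0$, and

$$\psi(v)=\varepsilon v+\log\big(1+U(v)/(\mu'-c)\big).$$

The first part of (18) follows from $K=c-U$. The second follows from Grönwall's inequality, as in the proof of Theorem 2.

*Bandwise groups.* On $[0,\alpha_j]$ define the strictly decreasing function

$$Q_j(b)=\frac1{\mu_j'-K_j(b)}+\varepsilon(\alpha_j-b).$$

Given weights $w_j>0$, assign the price $w_jQ_j(a_i)$ to a node $i\in\mathcal B_j$. For $t\ge0$, let $v_j(t)$ solve $w_jQ_j(v_j)=t$, taking the value $\alpha_j$ when $t$ is too small and $0$ when $t$ is too large. This defines a monotone path.

Let $G(w)$ be the expected least price in a cluster, summed with weights $\pi_C$. Integrating the approximate form of (3) until the path reaches zero gives

$$G(w)=\int_0^\infty U(v(t))\,dt\le\sum_jw_j\Big(\int_0^{\alpha_j}Q_j(\mu_j'-K_j)\,db+O(\varepsilon)\Big)=\sum_jw_j\big(\alpha_j+O(\varepsilon)\big).$$

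Ties between prices have probability zero, so $G$ is differentiable. The clusters whose cheapest node lies in band $j$ at level $b$ have the continuous density

$$\nu_j(b)=\partial_jU\big(v(w_jQ_j(b))\big).$$

Consequently $\partial G/\partial w_j=\int_0^{\alpha_j}Q_j\nu_j\,db$.

Choose $w$ to maximize $G(w)+\varepsilon\sum_j\log w_j$ subject to $\sum_jw_j\alpha_j=1$. All coordinates of the maximizer are positive, so for some multiplier $\Lambda$,

$$\partial G/\partial w_j+\varepsilon/w_j=\Lambda\alpha_j.$$

Multiply by $w_j$ and sum. Since $G$ is homogeneous of degree one, $\Lambda=G(w)+L\varepsilon\le1+O(\varepsilon)$.

Now set $\psi_j(b)=\int_0^b(\varepsilon+Q_j\nu_j)$. Then $\psi_j(\alpha_j)\le\alpha_j+O(\varepsilon)$. At points of the path with $0<v_j<\alpha_j$,

$$\partial_jU=\nu_j\le\psi_j'/Q_j\le(\mu_j'-K_j)\psi_j'.$$

At the other points $\partial_jU=0$. This proves (18). ∎

## Appendix C: Proof of Sufficiency in Theorem 1

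Use the profile of Lemma 1 and the encoder (5). Choose $\varepsilon$ small enough that $a_i\le\alpha_i-4\varepsilon$ for all $i$.

*Step 1: State evolution.* Starting from $\hat\theta^0=0$ and $r^{-1}=0$, iterate

$$r_g^t=\mathbf y_g-A_g\hat\theta_g^t+\beta_{g,t}r_g^{t-1},\qquad\hat\theta^{t+1}=\eta_t\big((\hat\theta_g^t+A_g^Tr_g^t)_g\big).$$

The denoiser $\eta_t$ acts tree by tree and may depend on the labels. It is bounded and Lipschitz, uniformly in them. The Onsager coefficient $\beta_{g,t}$ is $1/m_g$ times the expected divergence of the $g$th component of $\eta_{t-1}$ in its $g$th argument.

We use the following state evolution theorem. For fixed $\lambda$ and $t$, as $N\to\infty$, the error $\|\hat\theta_g^t-\theta_g\|^2/N$ converges in probability to $\mu_g\lambda\tau_{g,t}^2$, where

$$\tau_{g,0}^2=\frac{\mathbb E\|\theta_g\|^2}{\mu_g\lambda},\qquad\tau_{g,t+1}^2=\frac{\mathbb E\big\|\eta_{t,g}\big((\theta_{g'}+\tau_{g',t}Z_{g'})_{g'}\big)-\theta_g\big\|^2}{\mu_g\lambda}. \tag{19}$$

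The expectations are over one tree, and the $Z_g$ are independent standard Gaussian vectors.

For one group this is [18, Thm. 1 and Sec. 7]. For several it is the graph version [19], applied to a star with one leaf per group, after padding the $\theta_g$ to equal length. The limits assumed in those theorems exist by the law of large numbers. Since the denoisers are bounded, the convergence also holds in mean.

*Step 2: The error on one tree.* Let $\mathcal M_g(v)$ be the minimum mean squared error of $\theta_g$, given the labels and all the observations $Y_{g'}=\theta_{g'}+e^{v_{g'}\ell}Z_{g'}$. Put $\bar K_g(b)=K_g(b)$ for $b>0$, and $\bar K_g(b)=k_g$ otherwise. We claim that, uniformly on $\prod_g[-\varepsilon,\bar\alpha_g]$,

$$\frac{\mathcal M_g(v)}{\lambda e^{2v_g\ell}}\le\mathbb E_\zeta\big[\bar K_g(v_g-\zeta_g)+\partial_gU(v-\zeta)\big]+o(1). \tag{20}$$

First set the offsets to zero. Let $D_g$ be the covariance of $\theta_g$ given $(S,a)$, and define

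$$J(v)=I(S;Y\mid a),\qquad R_g(v_g)=\mathbb E\operatorname{tr}D_g(D_g+e^{2v_g\ell}I)^{-1}.$$

Then

$$I(\theta;Y\mid a)=J(v)+\tfrac12\sum_g\mathbb E\log\det(I+e^{-2v_g\ell}D_g).$$

In a Gaussian channel, the derivative of mutual information with respect to SNR is half the minimum mean squared error [20]. Apply this to group $g$, conditionally on the other observations, and then restore the offsets:

$$e^{-2v_g\ell}\mathcal M_g(v)=\mathbb E_\zeta\big[R_g(v_g-\zeta_g)-\ell^{-1}\partial_gJ(v-\zeta)\big]. \tag{21}$$

To evaluate $R_g$ and $J$, fix $v>-3\varepsilon\mathbf 1$ with no zero coordinate, and fix $a$ with $a_i\ne v_{g(i)}$ for all $i$. Call a node *high* if $a_i>v_{g(i)}$, and *low* otherwise. By (2), the background and the active low nodes contribute mean energy $o(\lambda e^{2v_g\ell})$ to $\theta_g$.

If $v_g>0$, the contribution of the active high nodes lies on the pilot axis, apart from a remainder of the same negligible energy. If $v_g<0$, it lies in a subspace of dimension $|S\cap g|$. For any covariance $D$, subspace $V$ and $t>0$,

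$$\operatorname{tr}D(D+tI)^{-1}\le\dim V+\operatorname{tr}(\Pi_{V^\perp}D)/t.$$

Use these subspaces, taking $V=\{0\}$ when no high node of $g$ is active. Averaging over $a$ gives $\limsup R_g/\lambda\le\bar K_g$. The subspace of all active nodes also gives the uniform bound $R_g/\lambda\le k_g+o(1)$, which justifies the averaging.

For $J$, let $\pi_{\rm hi}$ be the intensity of the clusters containing a high node. The states of the high nodes have entropy $(\pi_{\rm hi}+o(1))\lambda\ell$. Given those states, reveal also the high amplitudes and the background. The remaining information about $S$ is at most half the energy of the active low nodes, measured in units of the noise variance. This is $o(\lambda)$.

In the other direction, test whether some noisy pilot exceeds $\ell e^{v_g\ell}$ in absolute value. By Chebyshev's inequality and the Gaussian tail, a false alarm has probability $o(\lambda)$. Given an active high node $i$, its pilot is Gaussian with standard deviation at least $e^{a_i\ell}\gg\ell e^{v_g\ell}$. So the test decides whether a high node is active with total error probability $o(\lambda)$. By Fano's inequality, the information is at least $(\pi_{\rm hi}-o(1))\lambda\ell$.

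Average over $a$, using $H(S)=O(\lambda\ell)$ for domination. We obtain

$$J(v)/(\lambda\ell)\to c-U(v).$$

These functions are monotone in each coordinate and the limit is continuous, so the convergence is locally uniform. Averaging over $\zeta_g$ turns the derivative in (21) into a difference quotient with step $\varepsilon$, which therefore converges uniformly. Dominated convergence handles the $R_g$ term. This proves (20).

*Step 3: Descent.* Extend $\Gamma$ by the segment from $0$ to $-\varepsilon\mathbf 1$. For small $\varepsilon$, the integrand in (20) is uniformly below $\mu_g$ along this path. Where $v_g-\zeta_g>0$, this follows from (4) and continuity. Elsewhere the integrand equals $k_g<\mu_g$.

Hence there is $\kappa<1$ such that, for all small $\lambda$ and all $v$ on the path,

$$\mathcal M_g(v)<\kappa\mu_g\lambda e^{2v_g\ell}.$$

Choose each $\eta_t$ as a sufficiently close bounded Lipschitz approximation, in $L^2$, to the posterior mean. The function $\mathcal M_g$ is nondecreasing in every noise level. So if $\tau_{g,t}\le e^{v_g\ell}$ for all $g$, then (19) gives $\tau_{g,t+1}\le\sqrt\kappa\,e^{v_g\ell}$ for all $g$.

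The hypothesis holds initially at $v=(\bar\alpha_g)$. Each iteration advances a fixed distance along the path, which has finite length because it is monotone. After a number of iterations independent of $N$, all $\tau_{g,t}\le e^{-\varepsilon\ell}$.

The last entries of $\theta_g$ are $e^{\zeta_g\ell}x_i$, with $\zeta_g\ge0$. For large $N$, the mean squared error in $\mathbf x$ is therefore $O(\lambda^{1+2\varepsilon}N)$. Some fixed choice of matrices and labels does at least as well as this average. Thus every $\mu>\mu^0$ is sufficient, and $\mu^0\in\mathcal R$. ∎
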